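\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb E}

\title{\bfseries How Many Forward Passes Does It Take\\to Sample a Phylogenetic Tree?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Neural posterior estimators for phylogenetics often build a tree by merging subtrees. Phyloformer 2 scores all merges from one forward pass. Baron, Amin and Wilson proved that this cannot approximate a certain distribution on six taxa, and proposed running the network again after every merge. Here we determine the trade-off between these extremes. On $N$ taxa, the uniform distribution is within KL divergence $U_N=\log(2N-3)!!$ of every target. We prove that, for $N^{-1/5}\le\varepsilon\le1/2$, reducing the worst-case error to $\varepsilon U_N$ takes
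$\Theta\big(\log N/(\varepsilon\log(1/\varepsilon))\big)$ forward passes. With $o(\log N)$ passes the worst-case error remains $(1-o(1))U_N$. The lower bounds allow networks of any size and adaptive, random numbers of merges per pass. They also hold when the target must be an exact Jukes--Cantor posterior.
\end{abstract}

\section{Introduction}

Simulation-based phylogenetic inference trains a network to map aligned sequences to a posterior over trees. Its accuracy is limited by the family of distributions that the network can output. In the BayesNJ family of Phyloformer 2 \cite{blassel}, the network embeds the taxa once, and subtrees are then merged using scores computed from these embeddings.

Baron, Amin and Wilson \cite[Prop.~A.1]{baron} proved that this family is not universal: on six taxa, it cannot correlate the resolutions of two separate clades. Their bottom-up model avoids the obstruction by using one forward pass per merge, so $N-1$ passes on $N$ taxa. Their result leaves open how large the error of one pass can be, whether a few more passes remove it, and whether it occurs for an actual posterior. Indeed, two passes already handle their example.

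We answer all three questions in the worst case. In Sec.~\ref{sec:model} we define models that may refresh their embeddings a limited number of times. In Sec.~\ref{sec:results} we give matching upper and lower bounds on the number of passes needed for a prescribed accuracy. We also show that one pass, or any $o(\log N)$ passes, can be asymptotically no better than guessing uniformly, and that the hard targets can be taken to be Jukes--Cantor posteriors. Complete proofs are in the appendices.

\section{Background and motivation}

\subsection{Trees and merges}

Trees are rooted, binary and leaf-labelled, with no order on children. Logarithms are natural unless a base is shown. There are $(2N-3)!!$ trees on the taxa $[N]=\{1,\dots,N\}$, and we write
\[
U_N=\log(2N-3)!!,\qquad\text{so that}\qquad (1-o(1))N\log N\le U_N\le N\log N.
\]
A \emph{forest} is a set of trees, called components, whose leaf sets partition $[N]$. A merge joins two components under a new root. We identify the internal nodes of a tree with the merges that create them.

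\subsection{BayesNJ}

We use the formalization in \cite[App.~A.2.1]{baron}. Each taxon has an embedding, a merged tree is embedded by a function of its children's embeddings, and a second function gives a logit for each pair of components. Both functions are symmetric, or order their two subtrees by a fixed rule. The logit of a pair therefore depends only on the two trees in it.

Accordingly, a \emph{score table} is any symmetric function $w(u,v)>0$ of two trees with disjoint leaf sets. Its \emph{merge chain} repeatedly merges a pair $\{u,v\}$ of current components, chosen with probability proportional to $w(u,v)$. Every BayesNJ distribution is the output of a merge chain. Conversely, one-hot embeddings of trees realize every table, even with bilinear functions, if the dimension is unrestricted.

Writing $|u|$ for the number of leaves, the table $w(u,v)=|u|+|v|-1$ gives the uniform distribution \cite[Prop.~C.1]{baron}. One pass thus achieves $\KL(p\Vert q)\le U_N$ for every target $p$ without reading the data. This is the baseline against which we measure error.

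\section{Related works}

Blassel et al.\ \cite{blassel} observed that fixed embeddings limit BayesNJ and that updating them at every merge would be expensive. To our knowledge, the six-taxon result of \cite{baron} is the only previously proved limitation of the family. Our hard distributions are built from many nested, enlarged copies of that example.

\textbf{Does the theory of parallel decoding settle the question?} Masked diffusion models also draw many variables from one forward pass. We borrow from that theory, but its results do not transfer directly, because
\begin{itemize}[noitemsep]
\item \textbf{tokens can be revealed in any order.} The error of a schedule is a sum of conditional total correlations \cite{benhamu}, and under random orders it decays inversely with the number of passes \cite{licai,chen,lavenant}. So $O(1/\varepsilon)$ passes achieve an $\varepsilon$ fraction of the maximum entropy at any sequence length. Prop.~\ref{prop:stage} adapts this mutual-information argument. A merge, however, must wait for the merges below it, and we show that this costs a factor of $\log N/\log(1/\varepsilon)$.
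\item \textbf{a merge chain has a random schedule.} The depth bounds of \cite{wen,plan} concern deterministic reveal rules. Averaging over random schedules can give a much better output distribution \cite{li,wu}. Our lower bounds apply after this averaging.
\item \textbf{the tree itself is unknown.} Wen, Liang and Lu \cite{plan} generate values on a fixed tree and quantify the benefit of first generating a latent plan. Our upper bound also uses a plan, but the model has no latent variables in which to store it. We encode it in the timing of earlier merges, in the spirit of bits-back coding \cite{hinton}.
\end{itemize}
We also use the classical Horton--Strahler pruning of trees \cite{strahler}, and the link between likelihood and parsimony on alignments with many constant sites \cite{tuffley,roch}.

\section{Generative models with a budget of forward passes}\label{sec:model}

An \emph{$r$-pass model} starts from the forest $F_0$ of isolated taxa. Pass $t=1,\dots,r$ proceeds as follows.
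\begin{itemize}[noitemsep]
\item The network reads the sequences and the forests $F_0,\dots,F_{t-1}$. As an arbitrary function of these, it outputs a table $w_t$ and a distribution for the number of merges, which may be zero.
\item This number is drawn, and the merge chain of $w_t$ runs from $F_{t-1}$ for that many steps, giving $F_t$. The last pass completes the tree.
\end{itemize}
We write $q$ for the distribution of the final tree. BayesNJ has $r=1$. The bottom-up model of \cite{baron} has $r=N-1$ and can approximate any target.

The network may remember its earlier inputs, but it sees neither the order of merges within a pass nor additional noise. Some restriction on noise is necessary, since otherwise an arbitrary network could sample the whole tree internally.

Let $R(N,\varepsilon)$ be the least $r$ such that every distribution $p$ on trees with $N$ taxa has an $r$-pass model with
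\[
\KL(p\Vert q)\le\varepsilon U_N.
\]
This is the exact divergence of the output, summed over all ways of generating each tree. A lower bound on it also bounds the gap between any negative ELBO and the entropy of $p$.

\section{Results}\label{sec:results}

\subsection{The optimal number of passes is determined up to a constant}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all sufficiently large $N$ and all $N^{-1/5}\le\varepsilon\le1/2$,
\[
c\,\frac{\log N}{\varepsilon\log(1/\varepsilon)}\ \le\ R(N,\varepsilon)\ \le\ C\,\frac{\log N}{\varepsilon\log(1/\varepsilon)}.
\]
Moreover, there is a target $p$ such that every model with fewer passes than the left-hand side has $\KL(p\Vert q)>\varepsilon U_N$ and is at total variation distance at least $1-\exp(-\varepsilon U_N/8)$ from $p$.
\end{theorem}

For example, halving the baseline error takes $\Theta(\log N)$ passes. Reducing it to $N$ nats takes $\Theta(\log^2N/\log\log N)$ passes.

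For the lower bound, we make sibling clades copy one another at many depths. Two copies generated in the same pass cannot coordinate. Separating them uses up passes, and these costs add along paths to the root. For the upper bound, we cut the tree into $O(\log N/\log(1/\varepsilon))$ layers of small blocks and stagger the blocks in time. The proofs are in App.~\ref{app:lower} and App.~\ref{app:upper}.

\subsection{Sublogarithmically many passes can be no better than guessing}

\begin{theorem}\label{thm:few}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all sufficiently large $N$, some target $p$ satisfies
\[
\KL(p\Vert q)>(1-\delta)U_N
\]
for every model with at most $c_\delta\log N$ passes. Consequently, for $1\le r=o(\log N)$,
\[
\sup_p\ \inf_{r\text{-pass }q}\KL(p\Vert q)=(1-o(1))U_N.
\]
\end{theorem}

At $r=1$ this determines the worst-case error of BayesNJ, including its leading constant. The proof, in App.~\ref{app:lower}, also shows that the infimum of the one-pass error on the equally weighted six-taxon example of \cite{baron} is exactly $\log2$.

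\subsection{The obstruction occurs for Jukes--Cantor posteriors}

Consider the simplest simulator in \cite{baron}. It uses a uniform topology, independent exponential branch lengths of mean $1/10$, Jukes--Cantor (JC) substitutions, and a mask of missing entries drawn independently of the tree and sequences.

\begin{theorem}\label{thm:jc}
The hard targets in Theorems~\ref{thm:main} and~\ref{thm:few} can be chosen to be posteriors $p(T\mid X_{1:N})$ under this model, for finite alignments $X_{1:N}$ with missing entries.
\end{theorem}

The dependence between clades therefore needs no shared evolutionary hyperparameter. The proof is in App.~\ref{app:jc}.

\section{Conclusion}

The inflexibility found in \cite{baron} for one pass on six taxa grows to the largest possible asymptotic size, and it persists until the number of passes is logarithmic. Beyond that point, Theorem~\ref{thm:main} gives the optimal trade-off over a polynomial range of accuracies. Several questions remain.

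\paragraph{Typical alignments}
The alignments in Theorem~\ref{thm:jc} are constructed and may be extremely long. We do not bound the average error on simulated or real data.

\paragraph{Small networks}
Our upper bound concerns expressivity. It uses unrestricted tables and memory of earlier passes, and does not address the cost of learning them.

\paragraph{Higher accuracy}
We do not determine $R(N,\varepsilon)$ for $\varepsilon<N^{-1/5}$. Our results place the number of passes needed for arbitrarily accurate approximation between $\Omega(N^{1/5})$ and $N-1$.

\appendix

\section{Proof of inflexibility with few passes}\label{app:lower}

For an integer $j\ge2$ we work with the R\'enyi divergence
\[
\Delta_j(p,q)=-j\log\sum_Tp(T)^{1-1/j}q(T)^{1/j}.
\]
Jensen's inequality and $\min(p,q)\le p^{1-1/j}q^{1/j}$ give
\begin{equation}\label{eq:renyi}
\KL(p\Vert q)\ge\Delta_j(p,q),\qquad \mathrm{TV}(p,q)\ge1-\exp(-\Delta_j(p,q)/j).
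\end{equation}

\subsection{One pass is dominated by local choices}

Distant merges interact through the normalizing constant of the merge chain. Exponential clocks remove this interaction.

\begin{proposition}\label{prop:clock}
Let $F$ and then $F'$ occur in some construction of a tree $T$. Let $E$ be a set of merges between them, where $e\in E$ joins a tree $u_e$ to a single taxon $a_e$. Let $S_e$ consist of $a_e$ and some taxa whose parents in $T$ are proper ancestors of $e$. Suppose the sets of pairs $\{\{u_e,a\}:a\in S_e\}$ are disjoint for different $e$. Then the merge chain of $w$ started at $F$ visits $F'$ with probability at most
\[
\prod_{e\in E}\frac{w(u_e,a_e)}{\sum_{a\in S_e}w(u_e,a)}.
\]
\end{proposition}

\begin{proof}
Give every pair $\{u,v\}$ an independent exponential clock of rate $w(u,v)$. Start it when $u$ and $v$ are first both components. When it rings, merge them if both are still components. By memorylessness, the successive forests form the merge chain.

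If the chain visits $F'$, all merges until then belong to $T$. The taxa in $S_e$ therefore remain isolated until $e$ occurs. Hence the clocks $\{u_e,a\}$, $a\in S_e$, start together, and the clock of $\{u_e,a_e\}$ must have the shortest duration. These necessary events involve disjoint sets of independent durations, and their probabilities are the displayed factors.
\end{proof}

\subsection{The hard distribution}\label{app:family}

Fix integers $2\le j\le k$ and $D,n,m\ge1$. The \emph{skeleton} is the complete $k$-ary tree of depth $D$. Each of its $W=k^D$ leaves receives a taxon, called a \emph{marker}.

Each non-root skeleton vertex $v$ carries a \emph{segment} made of $n$ consecutive \emph{rounds}. If $v$ is the $i$th child of its parent, each round contains one \emph{slot} for every $j$-element set $J\subseteq[k]$ with $i\in J$, in lexicographic order. A slot at depth $h$ has its own $m_h=mk^{D-h}$ taxa, numbered $1,\dots,m_h$. The $j$ slots with the same parent, round and set $J$ form a \emph{bundle}. All depths have equally many slot taxa, and the total is
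\[
N'=DWnm\binom{k-1}{j-1}.
\]
We require $N'+W\le N$.

Given one permutation of $[m_h]$ for each bundle at each depth $h$, build a tree as follows. At a skeleton leaf, start from its marker. At any other vertex, start by merging the trees of its children from left to right. Then attach the taxa of the vertex's segment one at a time on top, slot by slot, ordering each slot by its bundle's permutation. Finally, attach the $N-N'-W$ unused taxa on top of the whole tree in a fixed order.

Distinct choices give distinct trees. Let $\mathcal T$ be the set of these trees and let $p$ be uniform on it. They share one shape, so we identify their internal nodes by position.

A \emph{schedule} $\tau$ assigns a pass in $[r]$ to every internal node and is nondecreasing towards the root. A bundle is \emph{tied} if all merges attaching its taxa have the same pass. Choose a depth $h\in[D]$ uniformly and then a uniform bundle at that depth. Let $\theta$ be the minimum, over schedules, of the probability that this bundle is tied.

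\begin{proposition}\label{prop:holder}
If $m\ge3$, every $r$-pass model satisfies
\[
\Delta_j(p,q)\ge(1-1/j)\,\theta N'(\log m-1)-jrW\log N.
\]
\end{proposition}

\begin{proof}
Call a pair $x=(\text{bundle},\ell)$ with $\ell\in[m_h]$ a \emph{digit}. Its value $\xi_x\in[M_x]$, where $M_x=m_h-\ell+1$, is the rank of the permutation's $\ell$th entry among the entries not used before it. Under $p$ these values are independent and uniform. Each digit governs $j$ merges, one in each slot of its bundle.

Fix a schedule $\tau$, and let $q_\tau(T)$ be the probability of generating $T\in\mathcal T$ with this schedule. The pair $(T,\tau)$ determines all forests $F_t$, and so all tables $w_t$. For a merge $e$ in a slot, let $S_e$ be the taxa of that slot not attached before $e$. Applying Prop.~\ref{prop:clock} in each pass gives
\[
q_\tau(T)\le\prod_eQ_e,\qquad Q_e=\frac{w_{\tau(e)}(u_e,a_e)}{\sum_{a\in S_e}w_{\tau(e)}(u_e,a)}\le1.
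\]

Let $\tau(x)$ be the earliest pass of a merge governed by $x$. Order the digits by increasing $\tau(x)$. Break ties by decreasing depth, and then by parent, round, $J$ and $\ell$. Suppose $x$ governs $e$ and $\tau(e)=\tau(x)$. Every digit governing a merge below $e$ precedes $x$, and so does every digit governing a merge in an earlier pass. Thus $u_e$, $S_e$ and $w_{\tau(e)}$ depend only on digits preceding $x$. Given those digits, $Q_e$ is a probability distribution in $\xi_x$.

For a digit in a tied bundle, keep all $j$ factors $Q_e$. For any other digit, keep one factor with $\tau(e)=\tau(x)$ and bound the others by $1$. In the two cases H\"older's inequality gives, respectively,
\[
\sum_{\xi_x}M_x^{-(1-1/j)}\prod_{e\text{ governed by }x}Q_e^{1/j}\le M_x^{-(1-1/j)},
\qquad
\sum_{\xi_x}M_x^{-(1-1/j)}Q_e^{1/j}\le1.
\]
Summing out the digits from last to first, we obtain
\begin{equation}\label{eq:tied}
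\sum_{T\in\mathcal T}p(T)^{1-1/j}q_\tau(T)^{1/j}\le\prod_{\text{tied bundles}}(m_h!)^{-(1-1/j)}.
\end{equation}
The sizes $m_h$ of the tied bundles sum to at least $\theta N'/j$, and $\log m_h!\ge m_h(\log m-1)$.

It remains to sum over schedules. Every internal node lies on one of the $W$ paths from a marker to the root. The set $\{e:\tau(e)\le t\}$ meets each path in an initial stretch, whose length has at most $N$ possible values. There are therefore at most $N^{rW}$ schedules. The claim follows from $q(T)^{1/j}\le\sum_\tau q_\tau(T)^{1/j}$.
\end{proof}

For $j=k=m=2$, $D=n=1$ and $N=6$, the target is the equal mixture of the two trees in \cite[Prop.~A.1]{baron}. With one pass there is one schedule, and Eqn.~\ref{eq:tied}, which did not use $m\ge3$, gives $\KL(p\Vert q)\ge\log2$. Tables that resolve the two clades independently and uniformly in the limit approach this value.

\subsection{Every short schedule ties many bundles}

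\begin{proposition}\label{prop:ties}
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $j=k$ and $n=1$, then $\theta\ge1-kr/D$.
\item If $j=2$, $k=12g$, $n=gk$ and $r\le gD/2$ for an integer $g\ge1$, then $\theta\ge1/k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a schedule. Let $t(v,\rho)$ be the pass of the first merge in round $\rho$ of the segment of $v$, and set $t(\mathrm{root},\rho)=r$. Define the lag
\[
d(v,\rho)=t(\mathrm{parent}(v),\rho)-t(v,\rho)\ge0.
\]
Call a round \emph{broken} if its merges use more than one pass. Along a root-to-leaf path of the skeleton, the lags for any fixed $\rho$ sum to at most $r$, and at most $r$ of the $Dn$ rounds are broken. So for a uniform depth, a uniform vertex at that depth and a uniform round,
\[
\E d\le r/D,\qquad \Pr(\text{broken})\le r/(Dn).
\]

In case (a), the bundle is tied whenever all $k$ siblings have lag zero, since every merge in the segment of $v$ has a pass between $t(v,1)$ and $t(\mathrm{parent}(v),1)$. A union bound proves the claim.

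In case (b), Markov's inequality gives $\Pr(d<g)\ge1/2$. Choose the depth, parent and round, and let $\mu$ be the distribution of the lag of a uniform child. By Cauchy--Schwarz and Jensen, two independently chosen children have equal lags with probability
\[
\E\sum_i\mu(i)^2\ge\frac1g\,\E\big[\mu(\{0,\dots,g-1\})^2\big]\ge\frac1{4g}=\frac3k.
\]
They are the same child with probability $1/k$. At least one of their two rounds is broken with probability at most $2r/(Dn)\le1/k$. Outside these events, equal lags imply that their common bundle is tied. Conditioning on distinct children gives the bundle distribution that defines $\theta$, so $\theta\ge1/k$.
\end{proof}

\subsection{Choosing the parameters}\label{app:params}

In both proofs, $m$ is the largest integer for which $N'+W\le N$.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Take $j=k=\lceil4/\delta\rceil$, $n=1$ and $D=\lfloor\delta\log N/(4\log k)\rfloor$. Then $W\le N^{\delta/4}$, $m\ge N^{1-\delta/4-o(1)}$ and $N'=(1-o(1))N$. For $r\le\delta D/(4k)$, Props.~\ref{prop:holder} and~\ref{prop:ties}(a) give
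\[
\Delta_k(p,q)\ge\big((1-\delta/4)^3-o(1)\big)N\log N>(1-\delta)U_N.
\]
Now apply Eqn.~\ref{eq:renyi}. The uniform model gives the matching upper bound $U_N$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
For $\varepsilon>1/144$, use the preceding proof with $\delta=1/2$ and $k=8$, together with Eqn.~\ref{eq:renyi}. Otherwise take
\[
j=2,\quad g=\Big\lfloor\frac1{144\varepsilon}\Big\rfloor,\quad k=12g,\quad n=gk,\quad D=\Big\lfloor\frac{\log N}{5\log k}\Big\rfloor.
\]
Then $k\le1/(12\varepsilon)\le N^{1/5}$, so $D\ge1$, $W\le N^{1/5}$ and $DWn(k-1)\le N^{4/5}\log N$. Uniformly in $\varepsilon$, it follows that $m\ge N^{1/5-o(1)}$ and $N'=(1-o(1))N$. For $r\le gD/2$, Props.~\ref{prop:holder} and~\ref{prop:ties}(b) give
\[
\Delta_2(p,q)\ge\frac{(1-o(1))N\log N}{10k}-O(N^{2/5}\log^2N)\ge\frac{N\log N}{11k}>\varepsilon U_N.
\]
Finally, $g\ge1/(288\varepsilon)$ and $D\ge\log N/(10\log(1/\varepsilon))$. Both the KL and total variation claims follow from Eqn.~\ref{eq:renyi}.
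\end{proof}

\section{Building a model that meets the bound}\label{app:upper}

Name each component of a forest by its least taxon. A \emph{comb} is a sequence of distinct components $a,b_1,\dots,b_\ell$ with $a<b_1$. To build it, merge $a$ with $b_1$, merge the result with $b_2$, and so on. We call $a$ its \emph{anchor} and $b_1\cdots b_\ell$ its \emph{word}. The empty word means that nothing is built. Given the starting forest, the resulting tree determines the comb.

For a random word $Y$ over $[N]$, comparison with the distribution $y\mapsto(1-1/N)N^{-2|y|}$ gives
\begin{equation}\label{eq:word}
H(Y)\le2\,\E|Y|\log N+2/N,
\end{equation}
where $|y|$ is the length of the word.

\subsection{One pass can draw many combs}

\begin{proposition}\label{prop:pass}
Let $Z=(Z_a)$ be random words indexed by the components of a forest $F$. Suppose the nonempty words always describe combs with no component in common. Let $F\cdot z$ be the forest obtained by building the combs $z$. There is a pass that, for each $z$ in the support of $Z$, outputs $F\cdot z$ with probability at least
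\[
\frac1{2N}\prod_a\Pr(Z_a=z_a).
\]
\end{proposition}

\begin{proof}
Let $\mathcal P_a$ be the set of prefixes of possible values of $Z_a$. Choose a distribution $\pi_a$ that is positive on $\mathcal P_a$ and satisfies $\pi_a(x)\ge(3/4)^{1/N}\Pr(Z_a=x)$.

We first construct a continuous-time chain on $\mathcal P_a$ that starts at the empty word, appends letters, and has law $\pi_a$ at time $1$. Let $\bar\pi_a(x)$ be the mass of $x$ and all its extensions. On leaving $x$, the chain moves to $xb$ with probability proportional to $\bar\pi_a(xb)$. We choose exit rates in order of increasing word length, with rate zero at words that have no extension. Suppose inductively that $x$ is reached before time $1$ with probability $\bar\pi_a(x)$. As its exit rate increases from zero to infinity, the probability of leaving $x$ before time $1$ increases continuously from $0$ towards $\bar\pi_a(x)$. Some finite rate therefore makes it $\bar\pi_a(x)-\pi_a(x)$, which continues the induction.

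For each transition $x\to xb$ of the chain for $a$, assign its rate to the pair consisting of the tree built from $(a,x)$ and the component $b$ of $F$. No pair is assigned twice, since the merged tree determines $a$ and $xb$. Give all other pairs rate zero. These rates define a continuous-time merge process.

Run the word chains independently, and consider a joint trajectory ending at time $1$ in some $z$ in the support of $Z$. The combs of $z$ are disjoint, so this is also a trajectory of the merge process, with the same rate at each jump. At every moment, each available pair of positive rate corresponds to a different transition out of the current words. The total exit rate of the merge process is thus no larger, and the trajectory's density is no smaller. Integrating, the merge process is at $F\cdot z$ at time $1$ with probability at least $\prod_a\pi_a(z_a)\ge\frac34\prod_a\Pr(Z_a=z_a)$.

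Add a small positive constant to all rates to get a score table. By continuity, the bound still holds with $1/2$ in place of $3/4$. The merge chain is the jump chain of this process, so it visits $F\cdot z$ with at least that probability. Finally, draw the number of merges uniformly from $\{0,\dots,|F|-1\}$.
\end{proof}

\subsection{Staggering sequences of combs}

Let $(Y_{B,i})$, $i\in[L]$, be a finite array of random words with rows indexed by $B$. Each entry has a fixed anchor, and different rows share no anchor. Call the array \emph{admissible} at $F$ if, almost surely, the combs in each row can be built in order starting from $F$, and nonempty combs in different rows involve disjoint taxa. Write $Y_B$ for a whole row.

\begin{proposition}\label{prop:stage}
For an admissible array and an integer $s\ge1$, there are shifts $\sigma_B\in\{0,\dots,s-1\}$ with the following property. Let $P$ be the law of the sequence of forests obtained by building $Y_{B,i}$ in pass $\sigma_B+i$. There are $s+L-1$ passes whose sequence of forests has a law $Q$ with
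\[
\KL(P\Vert Q)\le\frac1s\sum_BH(Y_B)+(s+L)\log(2N).
\]
\end{proposition}

\begin{proof}
For fixed shifts, the forests so far and the entries built so far determine each other. In each pass, apply Prop.~\ref{prop:pass} to the conditional law of that pass's entries. The expected divergence is at most $\log(2N)$ plus their conditional total correlation, which is the sum of their conditional entropies minus their joint conditional entropy.

Total correlation is at most the sum of the mutual informations between each entry and the others. Let $O^B_t$ denote the entries built in pass $t$ by rows other than $B$. The chain rule gives
\[
\KL(P\Vert Q)\le(s+L)\log(2N)+\sum_{B,i}I\big(Y_{B,i};O^B_{\sigma_B+i}\,\big|\,Y_{B,<i},O^B_{<\sigma_B+i}\big).
\]
Average over independent uniform shifts. With the other shifts fixed, $O^B$ does not depend on $\sigma_B$. The $s$ possible terms for $(B,i)$ then sum, by the chain rule, to at most $H(Y_{B,i}\mid Y_{B,<i})$. The double sum therefore averages to at most $\frac1s\sum_BH(Y_B)$, and some fixed shifts do at least as well.
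\end{proof}

\subsection{Cutting a tree into stages}

Fix an integer $4\le s\le N$ and put $\lambda=\log N/\log s\ge1$. We describe how to build a given tree $T$ in \emph{stages}, each of which will use Prop.~\ref{prop:stage} once.

For a connected set of internal nodes, a \emph{tip} is a node with no child in the set. A \emph{strand} is a maximal upward path that starts at a node with zero or two children in the set and continues through nodes with exactly one. A set with $\ell$ tips is partitioned into $2\ell-1$ strands. Once all other nodes below its top have been built, a strand is a comb.

\paragraph{Early stages}
The unbuilt internal nodes form a connected set. In each of the first $\lceil\log_2(32\lambda)\rceil$ stages, build all of its strands that start at tips. These are disjoint combs. Each new tip has two children that were tops of these strands, so the number of tips at least halves. If there are initially $\nu\ge1$ tips, at most $\nu/(32\lambda)$ remain afterwards. Let $\Phi=\Phi(T)$ list the forests at the ends of the early stages. It determines $\nu$.

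\paragraph{Late stages}
The \emph{weight} of a remaining node is the number of remaining tips at or below it. Layer $i$, for $0\le i\le\lfloor\lambda\rfloor$, consists of the nodes with weight in $[s^i,s^{i+1})$. Its connected components are \emph{blocks}. Weights are nondecreasing towards the root, so different blocks of a layer lie above disjoint sets of taxa.

The tips of a block in layer $i$ have disjoint subtrees, each of weight at least $s^i$. The block therefore has fewer than $s$ tips and fewer than $2s$ strands. We use one stage per layer, in increasing order of $i$. Within a block, order the strands by a fixed rule that puts descendants first.

There are at most $\lceil\log_2(32\lambda)\rceil+\lambda+1\le9\lambda$ stages in all.

\paragraph{The plan}
The \emph{plan} $\Pi=\Pi(T)$ lists the layer, block number and anchor of every late strand, in order. The number of late strands is at most
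\[
\sum_{i\ge0}\frac2{s^i}\cdot\frac{\nu}{32\lambda}\le\frac{\nu}{8\lambda}.
\]
Each entry has at most $N^3$ possible values. Given $\Phi$, the number of possible plans is therefore at most
\begin{equation}\label{eq:plans}
(N^3+1)^{\nu/(8\lambda)}\le N^{\nu/(2\lambda)}=s^{\nu/2}\le s^\nu/2.
\end{equation}

\subsection{Storing the plan in the timing of merges}

The late stages need the plan in order to have fixed anchors. We give each of the $\nu$ combs in the first stage a choice of $s$ delays. By Eqn.~\ref{eq:plans}, these delays have room to encode it.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $T\sim p$ and $s=\lceil8/\varepsilon\rceil$. We define the model on the histories that arise below, and arbitrarily elsewhere.

\emph{The early passes.} In each early stage, use one row for each current component $a$. Let $Y_a$ be the word of that stage's comb anchored at $a$, or the empty word if there is none. After the first stage, a row has the single entry $Y_a$. In the first stage, give the combs independent uniform delays $d\in[s]^\nu$. Each row then has $s$ entries, all empty except that a comb is placed at the position given by its delay. Such a row has entropy at most $H(Y_a)+\log s$.

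Apply Prop.~\ref{prop:stage} in each stage, conditionally on the history at its start. The resulting early history and the pair $(\Phi,d)$ determine each other. Let $P$ be the law of this history and $Q$ the law of the model's early history. Put $K_{\mathrm{early}}=\KL(P\Vert Q)$.

\emph{Encoding the plan.} For each $\Phi$ and each plan $\Pi$ of positive conditional probability, choose a set $S(\Phi,\Pi)\subseteq[s]^\nu$ of size
\[
\big\lceil s^\nu p(\Pi\mid\Phi)/2\big\rceil.
\]
By Eqn.~\ref{eq:plans} these sizes sum to at most $s^\nu$, so for each $\Phi$ we can take the sets to be disjoint.

Define a second law $P'$ by drawing $T\sim p$ and then $d$ uniformly from $S(\Phi(T),\Pi(T))$. Form the early history from $(\Phi,d)$ exactly as before. The sizes of the sets ensure that $P'(\Phi,d)\le2P(\Phi,d)$. Also $\E_P\log^+(Q/P)\le1$, where $\log^+=\max(\log,0)$. On early histories we therefore have
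\begin{equation}\label{eq:tilt}
\KL(P'\Vert Q)\le\log2+2\,\E_P\log^+(P/Q)\le2K_{\mathrm{early}}+3.
\end{equation}

\emph{The late passes.} Under $P'$, the network can read $\Pi$ from the early history. In each late stage, use one row per block, listing the words of its strands and padding with empty words to length $2s$. The plan fixes the anchors, so the array is admissible given the history. Apply Prop.~\ref{prop:stage} to its conditional law under $P'$. Let $K_{\mathrm{late}}$ be the sum of the expected divergences of these stages. One final pass completes any unfinished forest.

\emph{Adding the errors.} Under both $P$ and $P'$ the tree has law $p$, and its words have total length $N-1$. There are at most $9\lambda$ stages. Each uses at most $3s$ passes and, apart from padding, at most $N$ word variables. Applying Eqn.~\ref{eq:word} conditionally and taking expectations gives
\[
K_{\mathrm{early}}+K_{\mathrm{late}}\le\frac{2N\log N+18\lambda+N\log s}{s}+27s\lambda\log(2N)\le(3+o(1))\frac{N\log N}{s}.
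\]
The last bound is uniform because $s\le9N^{1/5}$ and $\lambda\le\log N$.

The final tree is a function of the history. Data processing, the chain rule and Eqn.~\ref{eq:tilt} now give, for large $N$,
\[
\KL(p\Vert q)\le2K_{\mathrm{early}}+3+K_{\mathrm{late}}\le(6+o(1))\frac{N\log N}{s}\le\varepsilon U_N.
\]
The number of passes is at most $27s\lambda+1=O\big(\log N/(\varepsilon\log(1/\varepsilon))\big)$.
\end{proof}

\section{Realizing the hard distributions as posteriors}\label{app:jc}

The \emph{parsimony score} of an alignment column on a tree is the least number of edges whose ends have different letters, over all assignments to the internal nodes and masked leaves. It does not depend on the root. We first make $\mathcal T$ the set of trees of least total score, and then make the posterior concentrate on it.

\subsection{Encoding the family by parsimony}

\begin{proposition}\label{prop:pars}
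For every family $\mathcal T$ from App.~\ref{app:family}, there is an alignment whose unrooted trees of least total score are exactly those of $\mathcal T$. Its multiset of columns is unchanged when the same permutation is applied to the taxa in every slot of a bundle.
\end{proposition}

\begin{proof}
For each slot, fix a marker $\beta$ below it and a marker $\gamma$ not below it. Use three types of columns, masking all taxa not mentioned.
\begin{enumerate}[noitemsep]
\item For every proper clade common to all trees in $\mathcal T$, put \texttt{A} on the clade and \texttt{C} on its complement.
\item For every ordered pair $a,b$ of distinct taxa in a slot, put \texttt{A} on $\beta,a$ and \texttt{C} on $b,\gamma$.
\item For every ordered pair of distinct slots in a bundle and every ordered pair of distinct numbers, let $a,b$ and $a',b'$ be the taxa with those numbers in the two slots. Let $\beta,\beta'$ be the markers below the slots. Put \texttt{A} on $\beta,a,a'$ and \texttt{C} on $\beta',b,b'$.
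\end{enumerate}

A column of type 1 has its minimum score $1$ exactly when the tree has the corresponding split. The two columns of type 2 for $\{a,b\}$ have total score $4$ if the tree displays the quartet $ab|\beta\gamma$, and $3$ otherwise.

A tree with all the type 1 splits can be rooted at the common root split of $\mathcal T$. It is then determined except for how each slot's taxa join the clade below that slot. The type 2 minimum forces them to join one at a time. Thus all these minima are attained exactly by the trees built as in App.~\ref{app:family}, but with a separate permutation for each slot. Repeat the columns of types 1 and 2 more times than the total type 3 score of a tree in $\mathcal T$. Every tree of least total score then has this form.

On such a tree, a column of type 3 sees two disjoint rooted triples, on $\{\beta,a,b\}$ and $\{\beta',a',b'\}$. Each needs one change. With just one change, the first triple can have either letter at its root if $a$ is attached before $b$, and must have \texttt{A} otherwise. The second can have either letter if $b'$ is attached before $a'$, and must have \texttt{C} otherwise. The score is therefore
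\[
2+\mathbf 1\{b\text{ before }a\text{ and }a'\text{ before }b'\}.
\]
All these indicators vanish exactly when the slots of each bundle use the same permutation. The stated symmetry holds for each type of column.
\end{proof}

\subsection{From parsimony to the posterior}

\begin{proposition}\label{prop:posterior}
The uniform distribution on $\mathcal T$ is a limit of JC posteriors.
\end{proposition}

\begin{proof}
Let $e_*$ be the edge of the common root split in the unrooted trees of $\mathcal T$. To the alignment of Prop.~\ref{prop:pars}, add $\omega$ further copies of the type 1 column for this split, and $L$ columns consisting entirely of \texttt{A}. This preserves the symmetry and the set of trees of least score. The probability of the mask does not depend on the tree and cancels from the posterior.

Fix $N$ and $\omega$. For a rooted tree $T$, write $y$ for its $2N-2$ branch lengths and $|y|$ for their sum. An edge of length $y_e$ makes a specified change of letter with probability $(1-\exp(-4y_e/3))/4$. Summing over assignments, a column of score $\ell$ has likelihood $O(|y|^\ell)$. Its lowest-order term at zero is a nonzero homogeneous polynomial of degree $\ell$ with nonnegative coefficients. Let $G_T$ be the product of these polynomials over the nonconstant columns. Its degree is the total score $S(T)$.

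An all-\texttt{A} column has likelihood $\kappa(y)/4$, where $\kappa$ is the probability that all leaves agree. We have
\[
\kappa(y)=1-|y|+O(|y|^2),\qquad \kappa(y)\le\exp(-c_N\min(|y|,1))
\]
for some $c_N>0$. The first estimate holds because a single mutation always makes the leaves disagree. For the second, bound $\kappa$ by the probability that two leaves separated by the longest edge agree.

The region $|y|>1$ thus contributes $O(4^{-L}\exp(-c_NL))$ to the marginal likelihood of $T$. On the remaining region substitute $y=z/L$. By dominated convergence, as $L\to\infty$ the marginal likelihood is
\[
(1+o(1))\,4^{-L}(10/L)^{2N-2}L^{-S(T)}\int_{z\ge0}\exp(-|z|)\,G_T(z)\,dz.
\]
Hence the posterior converges to a distribution on rootings of the unrooted trees of $\mathcal T$.

It remains to locate the root. By reversibility, the likelihood depends on the two root branches only through their sum. So $G_T$ comes from a polynomial in the $2N-3$ edge lengths of the unrooted tree. If the root lies on edge $e$, a monomial $\prod_fz_f^{d_f}$ of this polynomial integrates to $(d_e+1)\prod_fd_f!$. Every monomial has $d_{e_*}\ge\omega$ and total degree $S_0+\omega$, where $S_0$ is the least score in Prop.~\ref{prop:pars}. The limiting probability that the root lies on $e_*$ is therefore at least
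\[
\frac{\omega+1}{\omega+S_0+2N-3}.
\]
Letting $L\to\infty$ and then $\omega\to\infty$, the posterior mass of $\mathcal T$ tends to one. The symmetries of the alignment act transitively on $\mathcal T$ and preserve the prior, so the posterior is constant on $\mathcal T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jc}]
For fixed $N$, the sum $\sum_Tp(T)^{1-1/j}q(T)^{1/j}$ is continuous in $p$, uniformly in $q$. The bounds on $\Delta_j$ in App.~\ref{app:params} hold with a positive margin that does not depend on $q$. They therefore hold for every target sufficiently close to the uniform distribution on $\mathcal T$. Prop.~\ref{prop:posterior} supplies such a posterior, and Eqn.~\ref{eq:renyi} gives the claims.
\end{proof}

\end{document}
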